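# Label-Anchored Contextual Bandits for Human–AI Decision Making: The Exact Cost of Many Conformal Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant shows a conformal prediction set, a person chooses from it, and the assistant must learn which of $K$ significance levels suits each context. For $\beta$-Hölder rewards on $d$-dimensional contexts, Wu and Li (2026) state a cumulative regret of $\widetilde O((\log K)^{\beta/(2\beta+d)}T^{(\beta+d)/(2\beta+d)})$. We determine the minimax cumulative and simple regret up to factors depending only on $d$. In their model with classification accuracy as the reward, the cumulative regret is $\Theta(T^{(\beta+d)/(2\beta+d)})$, with no logarithm and no dependence on $K$ or on the number of labels. The same holds for randomizing humans who obey Luce's choice axiom. If a share $\eta$ of the reward is merely monotone, the effective number of arms at resolution $\varepsilon$ is $\min\{K,1+\eta/\varepsilon\}$. The case $\eta=1$ shows that, for general rewards, continuity and monotonicity alone cannot give logarithmic dependence on $K$.

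## 1. Introduction

Set-valued decision support narrows a task to a short list and leaves the choice to a person. With conformal prediction, a significance level controls the length of the list. The best level varies with the person and the task, and a large calibration set supplies very many candidate levels. Hence the question:

*How much does the number of candidate levels cost a learner that personalizes its choice?*

Wu and Li (2026) study this question under continuity and monotonicity. Their Theorem 5.1 turns a within-group guarantee into a contextual one. Their Corollaries 5.3 and 5.4 instantiate it with the arm factor $K^{\beta/(2\beta+d)}$ for ordinary updates and $(\log K)^{\beta/(2\beta+d)}$ for counterfactual updates. These bounds hide logarithms of $T$ and assume a context density bounded above and below. The proof of the logarithmic factor also uses an ordering condition, introduced in their Appendix F.1, that the corollaries do not state.

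We use the observed outcome to propose arms. Call the largest level whose set contains the outcome its *anchor*. In their model with accuracy rewards, we show that the anchor is optimal with probability at least the optimal reward $\mu^*$. About $1/\mu^*$ proposals therefore suffice. Every arm has variance at most $\mu^*$, so the cost of testing a proposal is proportional to $\mu^*$. The two factors cancel.

We contribute:

1. an algorithm that attains the rate of Wu and Li for accuracy rewards without $K$, logarithms, the ordering condition, or a density assumption;
2. matching upper and lower bounds for all monotone rewards with means in $[0,1]$, indexed by the departure $\eta$ from Luce's axiom;
3. instances showing that the logarithmic factor fails for general rewards, and even for accuracy rewards if the human may randomize freely among monotone rules.

## 2. Related Work

### 2.1. Prediction Sets and Human Choice

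Straitouri et al. (2023) tune the level of a conformal predictor for a human expert. Straitouri and Gomez Rodriguez (2024) introduce the bandit formulation and the monotonicity assumptions. They, and Wu and Li, compute the level at which the outcome leaves the set in order to update other arms. Our use of it as a random proposal rests on a different property, Lemma 4.5.

The choice axiom is due to Luce (1959). The averaging identity that we derive from it is familiar from logit assortment planning (Talluri and van Ryzin, 2004). There, Chen, Wang and Zhou (2018) obtain $O(\sqrt T)$ regret independent of the number of items, using known revenues and sets ordered by revenue. Here the order is arbitrary, the item values are unknown, and the reward need not be unimodal.

### 2.2. Contextual and Many-Armed Bandits

The exponent $(\beta+d)/(2\beta+d)$ is classical (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). The conversion theorem of Akhavan et al. (2024), applied to the algorithm of Audibert and Bubeck (2009), gives it with the factor $K^{\beta/(2\beta+d)}$. That branch of our rate is therefore known.

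The exponent $(2\beta+d)/(3\beta+d)$ arises under Lipschitz dependence on a scalar action (Slivkins, 2014, for $\beta=1$; Han et al., 2026, in pricing). One-sided continuity, and the flat reward curve with a hidden bump, come from Kleinberg and Leighton (2003). Our grouping follows the online nets of Hazan and Megiddo (2007), with restarts as in Kpotufe and Orabona (2013).

Testing fresh arms against a target goes back to Berry et al. (1997); see also Chan and Hu (2018). Wang, Audibert and Munos (2008) exploit small variances in that setting. Chaudhuri and Kalyanakrishnan (2018) and de Heide et al. (2021) treat a given fraction of good arms, with logarithmic factors. In our problem that fraction depends on the unknown optimum, and the means vary within a group.

## 3. Problem Setting

Index the levels $\alpha_1<\dots<\alpha_K$ by $a\in[K]$, where $K\ge2$. Contexts lie in a metric space $\mathcal X$. Each context has known, nonempty prediction sets
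$$C_1(x)\supseteq\dots\supseteq C_K(x)$$
in an outcome space $\mathcal Y$ of any size. All maps are assumed measurable. In round $t$:

1. The learner sees $x_t$ and selects $a_t$.
2. The human chooses from $C_{a_t}(x_t)$.
3. The learner sees the outcome $Y_t$ and the reward $r_t$.

The context sequence is generated before play. Given that sequence and the past, the law of $Y_t$ depends only on $x_t$, and the law of $r_t$ only on $(a_t,x_t,Y_t)$. The mean reward $g(a,x,y)$ lies in $[0,1]$ and vanishes when $y\notin C_a(x)$.

The model of Wu and Li has a decision rule $h:\mathcal X\times2^{\mathcal Y}\to\mathcal Y$ and
$$r=R(h(x,C_a(x)),Y)\,\mathbf 1\{Y\in C_a(x)\}.$$
The *accuracy reward* is $R(\hat y,y)=\mathbf 1\{\hat y=y\}$.

### 3.1. Learning Objective

Put $\mu(a,x)=\mathbb E[g(a,x,Y)\mid x]$ and $\mu^*(x)=\max_a\mu(a,x)$. An arm is *$\varepsilon$-optimal at $x$* if $\mu(a,x)\ge\mu^*(x)-\varepsilon$.

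### 3.2. Simple and Cumulative Regret

For i.i.d. contexts and a final policy $\hat\pi$, the simple regret is
$$S(T)=\mathbb E_X[\mu^*(X)-\mu(\hat\pi(X),X)].$$
The cumulative regret is
$$R(T)=\sum_{t\le T}[\mu^*(x_t)-\mu(a_t,x_t)].$$

Any algorithm yields a final policy by the usual online-to-batch conversion. Draw a round uniformly from $[T]$, and let $\hat\pi(x)$ be the arm it would have played in that round on context $x$. For i.i.d. contexts,
$$\mathbb E S(T)=\mathbb E R(T)/T.\tag{1}$$

## 4. Methodology

### 4.1. Structural Assumptions

**Assumption 4.1** (Continuity in the context). For some $L>0$ and $\beta\in(0,1]$, and all $a,x,x'$,
$$|\mu(a,x)-\mu(a,x')|\le L\operatorname{dist}(x,x')^\beta.$$

**Assumption 4.2** (Monotonicity). If $a<b$ and $y\in C_b(x)$, then $g(a,x,y)\le g(b,x,y)$.

These follow from the assumptions with the same numbers in Wu and Li. We need no continuity in the level, and monotonicity only in the mean.

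**Definition 4.3** (Departure from Luce's axiom). A mean reward $g^0$ is of *Luce type* if
$$g^0(a,x,y)=w(x,y)\,q_a(y\mid x),$$
where $w\in[0,1]$, each $q_a(\cdot\mid x)$ is a probability mass function on $C_a(x)$, and
$$q_a(y\mid x)=q_a(C_b(x)\mid x)\,q_b(y\mid x)\qquad(a<b,\ y\in C_b(x)).\tag{2}$$
An instance has *departure at most $\eta\in[0,1]$* if $g=(1-\eta)g^0+\eta g^1$, where $g^0$ is of Luce type and $g^1$ is any mean reward satisfying Assumption 4.2.

Here $q_a$ is the law of the human's choice, which is independent of $Y$ given $x$, and $w$ is the value of a correct answer. Logit choice satisfies (2). Equation (2) implies Assumption 4.2, so the classes increase with $\eta$. The class with $\eta=1$ contains every monotone instance.

**Lemma 4.4.** *In the model of Wu and Li with the accuracy reward, monotonicity implies departure $0$.*

We treat two noise regimes.

- **(B)** Rewards lie in $[0,1]$ and $\eta\in[0,1]$. We set $\sigma=1$ and $v(\theta)=\theta$.
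- **(G)** Given $(a,x)$, the variable $r-\mu(a,x)$ is $\sigma$-sub-Gaussian, with $\sigma\ge1$. We set $\eta=1$ and $v(\theta)=\sigma^2$.

In both, define
$$\kappa(\varepsilon)=\sigma^2\min\{K,\,1+\eta/\varepsilon\},\qquad \rho_\varepsilon=(\varepsilon/L)^{1/\beta}.$$
The *anchor* is $A(x,y)=\max(\{1\}\cup\{a:y\in C_a(x)\})$.

**Lemma 4.5** (Anchors are often near-optimal). *If the departure is at most $\eta$, then for every $x$ and $\varepsilon\in(0,1]$,*
$$\Pr\big(A(x,Y)\text{ is $\varepsilon$-optimal at }x\ \big|\ x\big)\ \ge\ \max\Big\{\varepsilon,\ \frac{\mu^*(x)}{1+\eta/\varepsilon}\Big\}.$$

Appendix A proves both lemmas.

### 4.2. Grouping Framework

The outer algorithm starts at a fine resolution and coarsens it when too many groups appear.

**Algorithm 1** (Label-anchored grouped bandit). Start with no groups, and let $\varepsilon$ be the largest power of two not exceeding $T^{-1/2}$. On context $x_t$:

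1. **Assign.** If some group has its center within $\rho_\varepsilon$ of $x_t$, use the oldest such group.
2. **Open or coarsen.** Otherwise, open a group centered at $x_t$, provided that the number of groups stays at most $T\varepsilon^2/\kappa(\varepsilon)$. If it would not, discard all groups, double $\varepsilon$, and repeat this step.
3. **Play.** Pass the round to that group's copy of Algorithm 2.

If $\varepsilon$ ever exceeds $1$, play arm $1$ from then on. The final policy is the one in (1).

### 4.3. Testing Anchors Against a Target

Each group keeps one candidate arm, a target reward $\theta$, and a balance $W$.

**Algorithm 2** (Base learner at resolution $\varepsilon=2^{-J}$). Put $\kappa=\kappa(\varepsilon)$ and $\theta=1$. Run stages $j=J,\dots,0$, with $\delta_j=2^j\varepsilon$. Stage $j\ge1$ lasts exactly $\lceil32\kappa/\delta_j^2\rceil$ visits, and stage $0$ is unlimited. Within stage $j$, repeat the following *trial*.

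1. **Propose.** On one visit, play arm $1$ and observe $Y$. If $K\le1+\eta/\varepsilon$, draw the candidate uniformly from $[K]$. Otherwise take $A(x,Y)$.
2. **Test.** Set $W=v(\theta)/\delta_j$. While $W>0$, play the candidate on the next visit and set $W\leftarrow W+r-\theta$.
3. **Lower.** Once $W\le0$, the trial *fails*. Set $\theta\leftarrow\theta-\delta_jv(\theta)/(2\kappa)$.

When the stage ends, abandon any unfinished trial and set $\theta\leftarrow\min\{1,\theta+(j+2)\delta_j\}$.

The loss of a failed trial is proportional to the resulting decrease in $\theta$, so these losses telescope. No union bound over arms or rounds is needed.

## 5. Theoretical Guarantees

### 5.1. Regret Bounds

Let $\mathcal X_0$ be any set that contains the contexts almost surely. Let $\mathcal N(\rho)$ be the largest number of its points at pairwise distances greater than $\rho$. The algorithm does not know $\mathcal X_0$.

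**Theorem 5.1** (Regret upper bounds). *Suppose Assumptions 4.1 and 4.2 hold, with departure at most $\eta$, in regime (B) or (G). If $\bar\varepsilon>0$ satisfies $\kappa(\bar\varepsilon)\mathcal N(\rho_{\bar\varepsilon})\le T\bar\varepsilon^2$, then Algorithm 1 has*
$$\mathbb E R(T)\le5000\,T\bar\varepsilon.$$
*For i.i.d. contexts it also has $\mathbb E S(T)\le5000\,\bar\varepsilon$.*

Now take $\mathcal X=[0,1]^d$ with the Euclidean metric and i.i.d. contexts. Let $\mathfrak S_T$ and $\mathfrak R_T$ be the minimax expected simple and cumulative regret over the instances of Theorem 5.1. Let $\varepsilon_T$ be the smaller of $1$ and the unique positive root of
$$T\varepsilon^2=\kappa(\varepsilon)\max\{1,L/\varepsilon\}^{d/\beta}.\tag{3}$$

**Theorem 5.2** (Minimax rates). *In either regime, for all $T,K,L,\beta,d$ and all admissible $\eta,\sigma$,*
$$\frac{\varepsilon_T}{256(d+1)}\ \le\ \mathfrak S_T\ \le\ \frac{\mathfrak R_T}{T}\ \le\ 5000\,(2\sqrt d)^{d/2}\,\varepsilon_T.$$
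*The lower bound uses uniform contexts and a finite outcome space.*

For $L\ge1$, put $n=T/(\sigma^2L^{d/\beta})$. Solving (3) gives, up to absolute constants,
$$\varepsilon_T\asymp\min\Big\{1,\ \ (K/n)^{\frac{\beta}{2\beta+d}},\ \ n^{-\frac{\beta}{2\beta+d}}+(\eta/n)^{\frac{\beta}{3\beta+d}}\Big\}.\tag{4}$$
So for $n\ge1$, arbitrarily many levels cost only a constant factor exactly when $\eta=O(n^{-\beta/(2\beta+d)})$.

**Corollary 5.3** (Accuracy rewards). *Consider the model of Wu and Li with the accuracy reward, or any instance with $\eta=0$ in regime (B). For $L\ge1$, Algorithm 1 satisfies*
$$\mathbb E S(T)\le C_d\,L^{\frac d{2\beta+d}}\,T^{-\frac\beta{2\beta+d}},\qquad \mathbb E R(T)\le C_d\,L^{\frac d{2\beta+d}}\,T^{\frac{\beta+d}{2\beta+d}},$$
*for every $K$ and every outcome space. When $T\ge L^{d/\beta}$, both bounds are optimal up to a factor depending only on $d$.*

**Corollary 5.4** (General rewards). *For $\eta=1$ and fixed $L\ge1$, $\sigma$, $\beta$, $d$,*
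$$T\,\mathfrak S_T\asymp\mathfrak R_T\asymp\min\Big\{K^{\frac\beta{2\beta+d}}T^{\frac{\beta+d}{2\beta+d}},\ T^{\frac{2\beta+d}{3\beta+d}}\Big\}.$$
*In regime (B), the lower bound holds within the model of Wu and Li. The instances satisfy their pathwise monotonicity, and their joint Hölder condition for the metric $\|x-x'\|+\lambda|\alpha-\alpha'|$ whenever $L\lambda^\beta\ge1$.*

Taking $K=T$ shows that no algorithm achieves their $\log K$ bounds under their two structural assumptions alone. Their sharing factor $\Gamma_{\min}\ge1$ only makes those bounds smaller.

This does not contradict their Theorem 5.1, read as a statement conditional on a base learner. Their additional ordering condition forces arms that miss an observed outcome to have means no larger than the order of the group bias. Our instances violate it, because all their means are at least $1/4$.

### 5.2. The Role of the Choice Axiom

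Accuracy rewards alone do not give the faster rate, even if the human knows nothing about $Y$ beyond the context.

**Proposition 5.5.** *Let $K=2^H$. Consider accuracy rewards and humans who draw a deterministic monotone rule in each round, independently of $Y$ given $x$. The lower bound of Theorem 5.2 holds for this class, with $\varepsilon_T$ computed in regime (B) at $\eta=H^{-2}$.*

For $K\asymp T$, the cumulative regret is therefore at least of order
$$T^{\frac{2\beta+d}{3\beta+d}}(\log T)^{-\frac{2\beta}{3\beta+d}}.$$

Appendix B proves Theorem 5.1. Appendix C proves the remaining statements.

## 6. Conclusion

The effective number of significance levels is $\min\{K,1+\eta/\varepsilon\}$. It is constant for accuracy rewards under Luce's axiom, which includes the deterministic humans of Wu and Li.

The results have limits. The algorithm needs $T,L,\beta,\sigma$ and an upper bound on $\eta$. Contexts may not react to the learner, and mean rewards must lie in $[0,1]$. For unbounded noise we treat only $\eta=1$ and $\sigma\ge1$. The constants are not optimized, and we report no experiments.

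## A. From Human Choice to Near-Optimal Anchors

Fix $x$ and omit it from the notation.

### A.1. Proof of Lemma 4.4

Take $w=1$, and let $q_a$ be the point mass at $h(C_a)$. Let $a<b$ and $y_0=h(C_a)$.

If $y_0\notin C_b$, both sides of (2) vanish on $C_b$. If $y_0\in C_b$, monotonicity at $y_0$ gives $\mathbf 1\{h(C_b)=y_0\}\ge1$. Then $q_b=q_a$ and $q_a(C_b)=1$, so (2) again holds. ∎

### A.2. Proof of Lemma 4.5

If $\mu^*\le\varepsilon$, every arm is $\varepsilon$-optimal. Assume $\mu^*>\varepsilon$, and add a fictitious arm $K+1$ with $C_{K+1}=\emptyset$ and zero rewards.

Let $a$ be optimal, and let $b>a$ be the first index with $\mu(b)<\mu^*-\varepsilon$. Put $\nu=\Pr(Y\in C_a\setminus C_b)$. On this event the anchor lies in $\{a,\dots,b-1\}$ and is $\varepsilon$-optimal. It therefore suffices to bound $\nu$ from below.

Let $\mu^0,\mu^1$ be the expectations of $g^0,g^1$. Monotonicity gives
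$$g(a,y)\le g(b,y)+\mathbf 1\{y\in C_a\setminus C_b\},$$
and likewise for $g^1$. Hence
$$\varepsilon<\mu(a)-\mu(b)\le\nu,\qquad \mu^1(a)-\mu^1(b)\le\nu.\tag{5}$$

Write $p(y)=\Pr(Y=y)$. Every $y\in C_a\setminus C_b$ has $p(y)w(y)\le\nu$. By (2),
$$\mu^0(a)=q_a(C_b)\,\mu^0(b)+\sum_{y\in C_a\setminus C_b}q_a(y)p(y)w(y)\ \le\ \max\{\mu^0(b),\nu\}.$$
There are two cases.

- If $\mu^0(a)\le\mu^0(b)$, then $\varepsilon<\mu(a)-\mu(b)\le\eta\nu$ by (5). Thus $\mu^*\le1<\nu\eta/\varepsilon$.
- If $\mu^0(a)\le\nu$, then $\mu^*\le\nu+\eta\le\nu+\nu\eta/\varepsilon$, because $\nu>\varepsilon$.

In both cases $\mu^*\le\nu(1+\eta/\varepsilon)$. Together with $\nu>\varepsilon$, this proves the lemma. ∎

## B. Proof of the Main Regret Bounds

### B.1. Preliminary Lemmas

Run Algorithm 2 on a fixed sequence $x_1,\dots,x_n$. Suppose that some $f:[K]\to[0,1]$ satisfies
$$|\mu(a,x_t)-f(a)|\le\varepsilon\quad\text{for all }a,t.\tag{6}$$
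Put $m=\max f-4\varepsilon\in[-4,1]$. Then
$$m+3\varepsilon\le\mu^*(x_t)\le m+5\varepsilon.$$
An arm that is $\varepsilon$-optimal at one visit has mean at least $m$ at every visit.

Throughout the run, $\theta\le1$, $v(\theta)>0$, and $\theta\le v(\theta)\le\sigma^2\le\kappa$. In particular, a failure in stage $j$ lowers $\theta$ by at most $\delta_j/2$.

**Lemma B.1** (Survival of a trial). *Suppose a trial in a stage with $\delta=\delta_j$ starts with $\theta\le m-\delta$. Given the past, it fails with probability at most $1-v(\theta)/(2\kappa)$.*

*Proof.* The candidate is $\varepsilon$-optimal at the proposal visit with probability at least $v(\theta)/\kappa$:

- For uniform proposals, $1/K=\sigma^2/\kappa\ge v(\theta)/\kappa$.
- For anchors in (B), Lemma 4.5 gives $\mu^*(x_t)/\kappa\ge\theta/\kappa$.
- For anchors in (G), it gives $\varepsilon\ge1/(1+1/\varepsilon)=\sigma^2/\kappa$.

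Condition on such a candidate. Each test reward then has conditional mean $\bar r\ge\theta+\delta$. Put $\xi=\delta/v(\theta)$.

In (B), convexity and $1-e^{-\xi}\ge\xi/(1+\xi)$ give
$$\mathbb E e^{-\xi r}\le1-\bar r(1-e^{-\xi})\le\exp\Big(-\frac{\xi(\theta+\delta)}{1+\xi}\Big)=e^{-\xi\theta}.$$
In (G),
$$\mathbb E e^{\xi(\theta-r)}\le\exp(-\xi\delta+\xi^2\sigma^2/2)\le1.$$

Thus $\exp(\xi\sum(\theta-r_t))$, summed over the test visits, is a nonnegative supermartingale starting at $1$. Failure requires it to reach $e$. By Ville's inequality this has probability at most $1/e<1/2$. ∎

Consider only the stages that receive a visit. Their lengths $n_j$ are deterministic. Let $\theta_j^+$ be the target at the start of stage $j$, and $\theta_j^-$ the target at its end, before the increase.

**Lemma B.2** (The target stays high). $\mathbb E\theta_j^-\ge m-6\delta_j$.

*Proof.* Condition on the history before stage $j$. The targets $\theta_1=\theta_j^+>\theta_2>\cdots$ of successive trials then form a deterministic sequence. Define
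$$Z_j=\big(\min\{\theta_j^+,m\}-2\delta_j-\theta_j^-\big)_+/\delta_j.$$

Fix $z\ge0$. Let $i_1$ be the first index with $\theta_{i_1}<\min\{\theta_j^+,m\}-(2+z)\delta_j$. If there is none, $Z_j\le z$.

Otherwise, let $i_0\le i_1$ be the first index with $\theta_{i_0}\le m-\delta_j$. Decrements are at most $\delta_j/2$, so $\theta_{i_0}\ge\min\{\theta_j^+,m\}-2\delta_j$. The event $Z_j>z$ requires trials $i_0,\dots,i_1-1$ to fail. Lemma B.1 gives
$$\Pr(Z_j>z)\le\prod_{i=i_0}^{i_1-1}\Big(1-\frac{\theta_i-\theta_{i+1}}{\delta_j}\Big)\le\exp\Big(-\frac{\theta_{i_0}-\theta_{i_1}}{\delta_j}\Big)\le e^{-z}.$$

Put $D_j^\pm=(m-\theta_j^\pm)_+$. By the definition of $Z_j$,
$$D_j^-\le D_j^++(2+Z_j)\delta_j.$$
Since $m\le1$, we have $D_J^+=0$, and the increase between stages gives
$$D_{j-1}^+\le\big(D_j^--(j+2)\delta_j\big)_+\le D_j^++\delta_j(Z_j-j)_+.$$
Now $\mathbb E(Z_j-j)_+\le e^{-j}$, so
$$\mathbb ED_j^+\le\varepsilon\sum_{i\ge1}(2/e)^i\le3\varepsilon.$$
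Finally, $\mathbb EZ_j\le1$ gives $\mathbb ED_j^-\le3\varepsilon+3\delta_j\le6\delta_j$. ∎

Let $\gamma_j=\mathbb E(\theta_j^+-\theta_j^-)/\delta_j$.

**Lemma B.3** (Rewards track the target).
$$\mathbb E\sum_{t\in\text{stage }j}(\theta_j^--r_t)\le\frac{8\kappa}{\delta_j}\Big(\gamma_j+\frac12\Big)+\frac{n_j\delta_j}2.$$

*Proof.* Consider one trial, with target $\theta$, and write $v=v(\theta)$ and $\delta=\delta_j\le1$. Before its last test visit the balance is positive, so the earlier test visits contribute at most $v/\delta$ to $\sum(\theta-r_t)$.

The proposal visit and the last test visit each contribute at most $v+(r_t)_-$, where $r_-=\max\{-r,0\}$. Moreover,
$$r_-\le\frac v{2\delta}+\frac{\delta\,r_-^2}{2\sigma^2}.$$
This is trivial in (B), and is the arithmetic–geometric mean inequality in (G). Therefore
$$\sum_{t\in\text{trial}}(\theta-r_t)\le\frac{4v}\delta+\frac\delta{2\sigma^2}\sum_{t\in\text{trial}}(r_t)_-^2.$$

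For a failed trial, $4v/\delta$ equals $8\kappa/\delta^2$ times the decrease in the target. At most one trial of the stage does not fail, and for it $4v/\delta\le4\kappa/\delta$. Every target in the stage is at least $\theta_j^-$. Means are nonnegative and conditional variances are at most $\sigma^2$, so $\mathbb E(r_t)_-^2\le\sigma^2$. Summing over trials and taking expectations proves the claim. ∎

**Lemma B.4** (Regret in one group). *Under (6), Algorithm 2 has expected regret at most $12n\varepsilon+1200\kappa/\varepsilon$.*

*Proof.* Suppose stage $j-1$ receives a visit. Then stage $j$ is complete, so $n_j\ge32\kappa/\delta_j^2$, and $\varepsilon\le\delta_j/2$. Divide Lemma B.3 by $n_j$ and use $\mathbb Er_t\le m+5\varepsilon$ to get
$$\mathbb E\theta_j^-\le m+(\gamma_j/4+4)\delta_j.$$

We have $\theta_{j-1}^+\le\theta_j^-+(j+2)\delta_j$, and Lemma B.2 gives $\mathbb E\theta_{j-1}^-\ge m-3\delta_j$. Hence
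$$\gamma_{j-1}\le\gamma_j/2+2j+18.$$
Also $\delta_J=1$, so $\gamma_J\le1-(m-6)\le11$. Downward induction yields $\gamma_j\le4j+44$.

By Lemma B.2, $\mu^*(x_t)\le m+5\varepsilon\le\mathbb E\theta_j^-+11\delta_j$. Lemma B.3 then bounds the expected regret of stage $j$ by
$$12n_j\delta_j+8\kappa(4j+45)/\delta_j.$$
We have $n_0\le n$, and $n_j\le33\kappa/\delta_j^2$ for $j\ge1$. The total is therefore at most
$$12n\varepsilon+\frac\kappa\varepsilon\Big(396\sum_{j\ge1}2^{-j}+8\sum_{j\ge0}(4j+45)2^{-j}\Big)=12n\varepsilon+\frac{1180\,\kappa}\varepsilon.\qquad∎$$

### B.2. Proof of Theorem 5.1

The claim is trivial if $\bar\varepsilon>1$. Otherwise condition on the contexts. They determine all groups, visits and restarts.

At resolution $\varepsilon$, a group with center $c$ satisfies (6) with $f=\mu(\cdot,c)$. There are at most $T\varepsilon^2/\kappa(\varepsilon)$ such groups. By Lemma B.4, their total expected regret is at most $1212\,T\varepsilon$.

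Let $\varepsilon'\le1$ be the smallest power of two with $\varepsilon'\ge\bar\varepsilon$. The hypothesis implies $\bar\varepsilon\ge T^{-1/2}$, so the initial resolution is at most $\varepsilon'$. By monotonicity in the resolution,
$$\kappa(\varepsilon')\mathcal N(\rho_{\varepsilon'})\le T\varepsilon'^2.$$
Centers at resolution $\varepsilon'$ are more than $\rho_{\varepsilon'}$ apart, so the algorithm never coarsens beyond $\varepsilon'$.

The resolutions used thus sum to at most $2\varepsilon'<4\bar\varepsilon$. This gives $\mathbb ER(T)\le4848\,T\bar\varepsilon$. The simple regret bound follows from (1). ∎

## C. Proof of the Minimax Rates

The middle inequality of Theorem 5.2 follows from (1).

For the upper bound, partition $[0,1]^d$ into cubes of diameter at most $\rho$. This gives
$$\mathcal N(\rho)\le(2\sqrt d)^d\max\{1,1/\rho\}^d.$$
If $\varepsilon_T<1$, apply Theorem 5.1 with $\bar\varepsilon=(2\sqrt d)^{d/2}\varepsilon_T$. If $\varepsilon_T=1$, use $R(T)\le T$. It remains to prove the lower bounds.

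### C.1. A Testing Lemma

Write $\varepsilon=\varepsilon_T$ and $\Delta=\varepsilon/64$, and let the contexts be uniform. Divide $[0,1]^d$ into $M=k^d$ equal cubes, where $k=\lceil(L/\varepsilon)^{1/\beta}\rceil$. By (3),
$$T\varepsilon^2\le\kappa(\varepsilon)M.\tag{7}$$

If $L<\varepsilon$, then $k=1$ and we set $\phi=1$. Otherwise let $\phi(x)$ be $2k$ times the distance from $x$ to the boundary of its cube. In that case $\phi(X)$ is distributed as the minimum of $d$ independent uniform variables on $[0,1]$. In both cases, $0\le\phi\le1$ and $\int\phi\ge1/(d+1)$.

Suppose $c(x)\in[0,1]$ is constant on each cube. Then
$$\Delta\,|c(x)\phi(x)-c(x')\phi(x')|\le\tfrac L{16}\|x-x'\|^\beta.\tag{8}$$
This is trivial if $L<\varepsilon$. Otherwise $\phi$ vanishes on the cube boundaries, so the left side is at most $\Delta\min\{1,2k\|x-x'\|\}$. Now use $k\le2(L/\varepsilon)^{1/\beta}$.

Our families are indexed by $\omega\in\{0,\dots,N\}^M$, with $N\ge2$. Let $\omega(x)$ be the coordinate of the cube containing $x$. The law of $(Y,r)$ given $(a,x)$ is $P_{\omega(x)}^{a,x}$, and the prediction sets do not depend on $\omega$. We use functions $\psi_1,\dots,\psi_N:[K]\to[0,1]$ with maximum $1$ and disjoint supports, and we put $\psi_0=0$.

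**Lemma C.1.** *Suppose that $\kappa(\varepsilon)\le2\sigma^2N$ and that, for all $a,x$:*

1. *$\mu^*(x)-\mu(a,x)=\Delta\phi(x)(1-\psi_j(a))$ whenever $\omega(x)=j\ge1$;*
2. *$\sum_{j=1}^N\mathrm{KL}(P_0^{a,x}\,\|\,P_j^{a,x})\le32\Delta^2/\sigma^2$.*

*Then every algorithm has $\mathbb ES(T)\ge\varepsilon/(256(d+1))$ for some $\omega\in[N]^M$.*

*Proof.* Fix a cube $Q$ and all other coordinates. Let $\mathbb P_j$ be the law of the history, including the learner's randomness, when the coordinate of $Q$ is $j$. The chain rule and (7) give
$$\frac1N\sum_{j=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{32\,T\Delta^2}{\sigma^2MN}\le\frac{64\Delta^2}{\varepsilon^2}=\frac1{64}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Define
$$U_j=\int_Q\phi(x)\psi_j(\hat\pi(x))\,dx\Big/\int_Q\phi.$$
These variables are nonnegative and sum to at most $1$. Hence
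$$\frac1N\sum_j\mathbb E_jU_j\le\frac1N+\frac14\le\frac34.$$
Averaged over uniform $\omega\in[N]^M$, the cube contributes at least $\frac\Delta4\int_Q\phi$ to the simple regret. Sum over the cubes. ∎

We will use the inequality
$$\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}\le10(p-q)^2\qquad\big(q\in[\tfrac18,\tfrac78]\big).\tag{9}$$

### C.2. The Case $\eta<\varepsilon$ and Proof of Corollary 5.3

This case occurs only in regime (B), and $\kappa(\varepsilon)\le2$. Take $N=2$, $\mathcal Y=\{1,2\}$, $C_1=\mathcal Y$, and $C_a=\{2\}$ for $a\ge2$. The human chooses the smallest available label, and the reward is accuracy. The instance is monotone and has departure $0$.

If $\omega(x)=j\ge1$, let $\Pr(Y=j\mid x)=(1+\Delta\phi(x))/2$. If $\omega(x)=0$, let $Y$ be uniform. Put $\psi_1=\mathbf 1\{a=1\}$ and $\psi_2=\mathbf 1\{a\ge2\}$. For $\omega\in[2]^M$,
$$\mu(a,x)=\tfrac12-\tfrac12\Delta\phi(x)+\Delta\phi(x)\psi_{\omega(x)}(a).$$
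This gives condition 1 of Lemma C.1, and (8) gives Assumption 4.1. The reward is determined by $(a,Y)$, so (9) gives condition 2. The lower bound follows.

These instances lie in the model of Wu and Li with the accuracy reward. Together with Lemma 4.4, the upper bound above and (4), they prove Corollary 5.3. ∎

### C.3. The Case $\eta\ge\varepsilon$

Let $N=\min\{K,\lfloor1+\eta/\varepsilon\rfloor\}$. Then $2\le N\le2\eta/\varepsilon$ and $\kappa(\varepsilon)\le2\sigma^2N$.

Take disjoint blocks $B_1,\dots,B_N$, each of $\ell=\lfloor K/N\rfloor\ge K/(2N)$ consecutive arms. Put
$$\psi_j(a)=\operatorname{dist}(a,\mathbb Z\setminus B_j)/\lceil\ell/2\rceil.$$
Then
$$\Delta\,|\psi_j(a+1)-\psi_j(a)|\le\frac{4N\Delta}K\le\frac\eta{8K}.\tag{10}$$

Let $\mathcal Y=[K]\cup\{u,u'\}$ and $C_a=\{a,\dots,K\}\cup\{u,u'\}$. Each label in $[K]$ has probability $1/(2K)$. The labels $u$ and $u'$ have probabilities $\phi(x)/2$ and $(1-\phi(x))/2$.

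Let $g^0$ be the accuracy of a uniform choice between $u$ and $u'$, which is of Luce type. Define
$$g^1(a,x,y)=\begin{cases}\frac12\mathbf 1\{y\ge a\},&y\in[K],\\[2pt] \frac14+\frac{a-1}{2K},&y=u',\\[2pt] \frac14+\frac{a-1}{2K}+\frac{2\Delta}\eta\psi_{\omega(x)}(a),&y=u.\end{cases}$$
This function takes values in $[0,7/8]$, and it satisfies Assumption 4.2 by (10). With $g=(1-\eta)g^0+\eta g^1$,
$$\mu(a,x)=\frac{1-\eta}4+\frac{3\eta}8+\Delta\phi(x)\psi_{\omega(x)}(a).\tag{11}$$
So condition 1 holds, and (8) gives Assumption 4.1.

In (B), let $r\sim\mathrm{Ber}(g)$. In (G), let $r=(g+\zeta)\mathbf 1\{Y\in C_a\}$ with independent Gaussian $\zeta$ of mean $0$ and variance $\sigma^2/2$. By Hoeffding's lemma, this reward is sub-Gaussian with variance proxy $1/4+\sigma^2/2\le\sigma^2$.

The laws $P_0^{a,x}$ and $P_j^{a,x}$ have the same outcome marginal. They differ only if $a\in B_j$, and then only on $\{Y=u\}$. That event has probability at most $1/2$, and on it the mean rewards differ by at most $2\Delta$ and lie in $[1/4,7/8]$.

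The sum in condition 2 is therefore at most $20\Delta^2$ in (B), by (9), and at most $2\Delta^2/\sigma^2$ in (G). Lemma C.1 completes the proof of Theorem 5.2. ∎

### C.4. Proof of Corollary 5.4

The rate is (4) with $\eta=1$. We now place the instances of C.3, with $\eta=1$ in regime (B), in the model of Wu and Li.

*Conformal sets.* Give label $y\in[K]$ the score $K+1-y$, and every other label the score $0$. Take a calibration set with $K$ scores equal to $0$ and one score equal to each of $1,\dots,K$. This matches the population law of the score. At level $\alpha_a=(2a-1)/(4K)$, the $(1-\alpha_a)$-quantile is $K+1-a$, so the prediction set is $C_a$.

*Deterministic human.* Add labels $z_{a,j}$ of probability zero and score $0$, and let $h(x,C_a)=z_{a,\omega(x)}$. The value $g(a,x,y)$ depends on $x$ only through $j=\omega(x)$, so write it as $g_j(a,y)$. Set $g_j(a,y)=0$ when $y$ is an added label. With a fresh uniform variable $U\in(0,1)$ in each round, put
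$$R(z_{a,j},y)=\mathbf 1\{U\le g_j(a,y)\}.$$
The law of the feedback $(Y,r)$ is unchanged, and monotonicity holds for every value of $U$.

*Joint continuity.* Consecutive levels are $1/(2K)$ apart. By (8), (10) and (11),
$$|\mu(a,x)-\mu(a',x')|\le\tfrac14|\alpha_a-\alpha_{a'}|+\tfrac L{16}\|x-x'\|^\beta.$$
If $L\lambda^\beta\ge1$, this is at most $L(\|x-x'\|+\lambda|\alpha_a-\alpha_{a'}|)^\beta$. ∎

### C.5. Proof of Proposition 5.5

Put $\eta=H^{-2}$. If $\eta<\varepsilon$, use C.2. Otherwise take $N$ and $\psi_j$ from C.3. We build a decreasing reward component from a binary counter. Write
$$K-a=\sum_{i=0}^{H-1}b_i(a)2^i,\qquad b_i(a)\in\{0,1\}.$$

*Labels.* There are three kinds.

- For each $i$ and each maximal run of consecutive arms with $b_i=1$, there is a label of probability $2^i/(4HK)$. It belongs to $C_a$ exactly when $a$ is at most the last arm of the run. Bit $i$ has $K/2^{i+1}$ runs, so these labels have total probability $1/8$.
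- Labels $u$ and $u'$, of probabilities $1/2$ and $3/8$, belong to every set.
- For each $a$, a label $z_a$ of probability zero belongs exactly to $C_1,\dots,C_a$.

*Human.* For each $i$, with probability $1/(2H)$ the human follows rule $i$. At arm $a$, this rule chooses the label of the current run of bit $i$ if $b_i(a)=1$, and chooses $z_a$ otherwise.

With the remaining probability $1/2$, the human draws a uniform $U$. The choice is $u$ if $U\le F(a,x)$ and $z_a$ otherwise, where
$$F(a,x)=\frac14+\frac{\eta(a-1)}{2K}+4\Delta\phi(x)\psi_{\omega(x)}(a)\in\Big[\frac14,\frac{13}{16}\Big].$$
By (10), $F$ is nondecreasing in $a$. Every rule therefore keeps its choice for as long as that choice remains available, and so is monotone.

*Rewards.* The expected accuracy is
$$\mu(a,x)=\frac{K-a}{8H^2K}+\frac{F(a,x)}4=\frac1{16}+\frac{\eta(K-1)}{8K}+\Delta\phi(x)\psi_{\omega(x)}(a).$$
This gives condition 1 of Lemma C.1, and (8) gives Assumption 4.1.

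The laws $P_0^{a,x}$ and $P_j^{a,x}$ differ only if $a\in B_j$ and $Y=u$. On that event the reward is $\mathrm{Ber}(F/2)$, whose parameter lies in $[1/8,7/8]$ and changes by at most $2\Delta$. By (9), the sum in condition 2 is at most $20\Delta^2$. Lemma C.1 applies. ∎
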